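\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathrm{W}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\est{\textnormal{est}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Recovering Wasserstein Distance Matrices\\ from Few Columns without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper studies how accurately an $N\times N$ squared Wasserstein distance matrix, and its $d$-dimensional multidimensional scaling (MDS) embedding, can be recovered from $m$ noisy columns. Rana, Tasissa, Cai, Gavriyelov and Hamm bound the noise amplification of Nystr\"om completion by a factor of order $N/d$, assuming that the matrix is incoherent and the noise is small. We give an adaptive Nystr\"om algorithm that needs neither assumption and is not told the noise level. With $m\gtrsim d\log d$ columns its factor is $\mathcal O(\min\{N/d,\sqrt N\})$, and with $m\gtrsim d\log^2d$ columns it is $\mathcal O(\sqrt{N/m})$. We prove that $\sqrt{N/m}$ is optimal among all methods that compute $mN$ distances, that no column method attains it on all configurations with $o(d\log^2d)$ columns, and that deterministic column methods cannot improve on $N/m$.
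\end{abstract}

\section{Introduction}

Images, documents and many other kinds of data are naturally described by probability measures. Manifold learning for such data can be carried out by forming the matrix $D$ of squared Wasserstein distances and applying MDS to it \cite{wang,wassmap}. Each entry of $D$ requires solving an optimal transport (OT) problem, so the cost of the method is governed by the number of entries that are computed. The entries are also inexact, since OT solvers are approximate and the data are rarely exactly Euclidean.

Rana et al.\ \cite{rana} proposed computing $m$ uniformly random columns of $D$ and filling in the rest by the Nystr\"om method. Their main result \cite[Theorem 3.1]{rana} concerns $N$ measures that are isometric to the columns of a matrix $Y\in\R^{d\times N}$, with distances computed up to an error $E$. It assumes that $D$ has incoherence $\nu$, that $m\gtrsim\nu^2d\log d$, that $\|E\|_2\le\sigma_{d+2}(D)/3$, and that $\|Y^\dagger\|_2^2\|E\|_2\le1/2$. Its conclusion is that the MDS embedding $Z$ satisfies
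\begin{equation}\label{eq:form}
\min_{Q\in O(d)}\|Z-QY\|_2\lesssim\kappa\,\|Y^\dagger\|_2\|E\|_2
\end{equation}
with an amplification factor $\kappa$ of order $N/d$.

This guarantee has two limitations. First, $\nu^2$ is of order $N/d$ as soon as one direction of the embedding is carried by a few atypical measures, and then all columns are required. Second, the factor $\kappa$ is linear in the size of the data set.

The aim of this paper is to remove the first limitation and to find the best possible factor. Theorem \ref{thm:main} shows that adaptively chosen columns give \eqref{eq:form} for every $Y$ and every $E$, and Theorem \ref{thm:lower} gives the lower bounds. For a constant failure probability, the comparison is as follows.

\begin{center}
\begin{tabular}{l|lll}
 & columns & assumptions & factor $\kappa$\\\hline
\cite[Theorem 3.1]{rana} & $m\gtrsim\nu^2d\log d$ & incoherence, small noise & $N/d$\\
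Theorem \ref{thm:main} & $m\gtrsim d\log d$ & neither & $\min\{N/d,\sqrt N\}$\\
Theorem \ref{thm:main} & $m\gtrsim d\log^2 d$ (sharp) & neither & $\sqrt{N/m}$ (sharp)
\end{tabular}
\end{center}

\section{Technical background}

\subsection{Optimal transport and MDS}

Let $\W_2$ be the quadratic Wasserstein metric and let $D_{ij}=\W_2(\mu_i,\mu_j)^2$. As in \cite{rana}, we suppose that $D_{ij}=\|y_i-y_j\|^2$, where $Y=[y_1,\dots,y_N]\in\R^{d\times N}$ has rank $d$ and $Y\one=0$. Every such $Y$ occurs, for instance by translating a fixed measure. We use three standard properties:
\begin{equation}\label{eq:edm}
D_{ii}=0,\qquad \rank D\le d+2,\qquad -\tfrac12w^\top Dw=\|Yw\|^2\quad\text{whenever }\one^\top w=0 .
\end{equation}
Computing a column returns the corresponding column of $\Delta=D+E$. Here $E$ is an arbitrary symmetric matrix with zero diagonal, fixed before the sampling starts. It may include the departure of the measures from Euclidean geometry as well as solver error.

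The MDS embedding of a symmetric matrix $D_\est$ is a matrix $Z\in\R^{d\times N}$ such that $Z^\top Z$ retains the positive eigenvalues among the $d$ largest of $-\frac12HD_\est H$, where $H=I-\frac1N\one\one^\top$. Write $\dist(Z,Y)=\min_{Q\in O(d)}\|Z-QY\|_2$. By Weyl's inequality, the discarded eigenvalues have modulus at most $\frac12\|D_\est-D\|_2$. Hence $\zeta:=\|Z^\top Z-Y^\top Y\|_2\le\|D_\est-D\|_2$.

Arias-Castro, Javanmard and Pelletier \cite[Theorem 1]{ajp} prove that $\dist(Z,Y)\le\|Y^\dagger\|_2\zeta+\sqrt\zeta$ always, and that $\dist(Z,Y)\le(1+\sqrt2)\|Y^\dagger\|_2\zeta$ if $\|Y^\dagger\|_2^2\zeta\le\frac12$. When the last condition fails, $\sqrt\zeta\le\sqrt2\|Y^\dagger\|_2\zeta$. So in all cases
\begin{equation}\label{eq:procrustes}
\dist(Z,Y)\le(1+\sqrt2)\,\|Y^\dagger\|_2\,\|D_\est-D\|_2 .
\end{equation}
Minimax rates for MDS with all entries observed under random noise are given in \cite{va}.

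\subsection{Nystr\"om method and column sampling}

The Nystr\"om method \cite{ws} approximates a symmetric matrix by $CU^\dagger C^\top$, where $C$ consists of some of its columns and $U$ is the corresponding principal submatrix. The analysis in \cite{rana} rests on the perturbation bounds of Hamm and Huang \cite{hh}. For incoherent matrices, Chiu and Demanet \cite{cd} obtain the factor $N/m$ by regularizing $U$. The bounds for landmark MDS in \cite{ajp} require landmarks that are well spread in every direction.

Other work avoids incoherence by using structure. Exact positive semidefinite matrices and exact distance matrices admit low-rank approximation from few entries \cite{mm,bw,ivww,bcw}. For noisy positive semidefinite matrices, the Frobenius norm bounds of \cite{bcw,bemt} contain a term proportional to the norm of the matrix itself, and their cost depends on how much the diagonal is corrupted. The spectral norm bounds of \cite{bmr} for indefinite matrices also scale with the size of the matrix. None of these results bounds the error by a multiple of $\|E\|_2$ alone.

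We borrow several ideas from this literature. They are ridge leverage scores and their expression through a Nystr\"om residual \cite{am,mm}, sequential sampling from a residual diagonal \cite{rpc}, a log-determinant potential \cite{cmp}, and repeated sampling by squared column norms of a residual \cite{fkv,drvw}. We also use the median-of-means device, and Lepski's rule \cite{lepski} for choosing a regularization parameter.

\vspace{0.08in}
\noindent\textbf{Notations} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. For an orthogonal projector $P$ we put $P^\perp=I-P$. The symbol $\lesssim$ hides an absolute constant. The incoherence of a rank $k$ matrix with left singular vectors $V\in\R^{N\times k}$ is $\nu=\sqrt{N/k}\max_i\|V(i,:)\|$.

We use the following case of the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}. If $G_t$ are independent positive semidefinite $k\times k$ matrices with $\|G_t\|_2\le1/q$ and $\|\sum_t\E G_t\|_2\le1$, then
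\begin{equation}\label{eq:bernstein}
\Pr\Big(\Big\|\sum_t(G_t-\E G_t)\Big\|_2>\gamma\Big)\le2k\,e^{-q\gamma^2/3},\qquad0<\gamma\le1 .
\end{equation}

\section{Algorithms}

The method has two parts. Algorithm \ref{alg:start} finds the influential measures and forms a first estimate. Algorithm \ref{alg:refine} halves the error of a given estimate. The only inputs are $d$, the budget $m$ and a failure probability $\delta$, and we measure cost by the number of columns computed. Put
\[
r=d+2,\qquad L=\lceil\log(m/\delta)\rceil,\qquad T=C_1rL .
\]
Here and below $K,C_1,C_2,C_3$ are large absolute integer constants, chosen in this order.

Algorithm \ref{alg:start} builds a sampling matrix $S$ with $N$ rows. To \emph{draw} from a distribution $\pi$ on $[N]$ means to pick $i\sim\pi$, compute the $i$th column of $\Delta$, and append the column $e_i/\sqrt{T\pi(i)}$ to $S$. The regularization parameter $\lambda$ always ranges over the integer powers of $2$. We use the bordered Nystr\"om approximation familiar from ordinary kriging,
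\begin{equation}\label{eq:nystrom}
D_\lambda=\begin{pmatrix}\Delta S&\one\end{pmatrix}
\begin{pmatrix}S^\top\Delta S-2\lambda I&S^\top\one\\ \one^\top S&0\end{pmatrix}^{\dagger}
\begin{pmatrix}\Delta S&\one\end{pmatrix}^{\top}.
\end{equation}
The true diagonal is zero, so the diagonal of $D_\lambda$ shows which measures are poorly represented. For a threshold $\theta>0$, define
\[
\hat\ell_i(\lambda)=\sup_{\lambda'\ge\lambda}\frac{\max\{(D_{\lambda'})_{ii},0\}}{2\lambda'},\qquad
w_i=\sup\Big\{\hat\ell_i(\lambda):\ \sum_k\hat\ell_k(\lambda)\le2\theta\Big\},
\]
with $\sup\emptyset=0$. Each $\hat\ell_i$ is monotone in $\lambda$, so $\sum_iw_i\le2\theta$. Let $\pi_\theta$ give mass $w_i/(4\theta)$ to each $i$ and spread the remaining mass uniformly. Then
\begin{equation}\label{eq:pi}
\pi_\theta(i)\ge\frac{w_i}{4\theta}+\frac1{2N}.
\end{equation}
Finally, set $j_*=\lceil\log_2\log r\rceil$, $\theta_j=2^jKr$, $s_{j_*}=T$, and $s_j=\lceil2^{-j/2}T\rceil$ for $0\le j<j_*$.

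\begin{algorithm}[h!]
Make $T$ draws from the uniform distribution

For $j=j_*,\dots,0$ (epoch $j$), make $s_j$ draws from $\pi_{\theta_j}$, recomputing it after each draw

Freeze $\pi_{\theta_0}$ and make $T$ independent draws from it

$\hat\lambda=\inf\{\lambda:\|D_{\lambda'}-D_{2\lambda'}\|_2\le78\lambda'\text{ for all }\lambda'\ge\lambda\}$

\textbf{Output:} $D_{\hat\lambda}$, read as $\lim_{\lambda\to0}D_\lambda$ if $\hat\lambda=0$ and as $0$ if $\hat\lambda=\infty$
\caption{$\W_2$\texttt{-Select}}\label{alg:start}
\end{algorithm}

In Algorithm \ref{alg:refine} the sampling matrices are square and diagonal. For a positive vector $u$, write $S\sim\mathcal S(u)$ if, independently for each $i$, we have $S_{ii}=p_i^{-1/2}$ with probability $p_i=\min\{1,u_i\}$ and $S_{ii}=0$ otherwise. Thus $\E S^2=I$. The algorithm uses the residual $R$ only through its sampled columns and its diagonal, which is known because $\Delta_{ii}=0$.

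\begin{algorithm}[h!]
\textbf{Input:} Symmetric estimate $\hat D$, sample size $n$

Let $\bar D$ retain the $r$ eigenvalues of $\hat D$ of largest modulus, let $R=\Delta-\bar D$, and let $P$ be the orthogonal projector onto the span of $\one$ and the columns of $\bar D$

With $J=2C_2L+1$ and $g=n/(2rJ)$, take independent $S_1,\dots,S_J\sim\mathcal S(g\diag P)$, and let $z_i$ be the median over $k$ of $\|e_i^\top RS_k^2P\|^2$

Let $\pi$ be the average of the four distributions proportional to $z_i$, $|R_{ii}|$, $P_{ii}$ and $1$ (a zero vector gives the uniform distribution)

Take $S\sim\mathcal S(n\pi)$, and let $\Pi$ project onto the leading $3r$ left singular vectors of $RS$

Take $\tilde S\sim\mathcal S\big(n\pi+\frac n{3r}\diag\Pi\big)$

\textbf{Output:} The symmetric part of $\bar D+R\tilde S^2\Pi$
\caption{$\W_2$\texttt{-Refine}}\label{alg:refine}
\end{algorithm}

The full method, $\W_2$\texttt{-Adaptive}, runs Algorithm \ref{alg:start} and then applies Algorithm \ref{alg:refine} repeatedly. With $n_0=C_3rL$, it makes $\lfloor m/(32n_0)\rfloor$ rounds with $n=n_0$, followed by one round for each of $n=2n_0,4n_0,\dots$ not exceeding $m/64$. The last output is $D_\est$. If the budget of $m$ columns would be exceeded, the method stops and returns $0$.

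\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds. Suppose $D_{ij}=\W_2(\mu_i,\mu_j)^2=\|y_i-y_j\|^2$ for a centered $Y\in\R^{d\times N}$ of rank $d$, and let $E$ be any symmetric matrix with zero diagonal. Let $\delta\in(0,\frac12]$ and $Cd\log(d/\delta)\le m\le N$. Then $\W_2$\texttt{-Adaptive} computes at most $m$ columns of $D+E$, and with probability at least $1-\delta$ its output and the resulting MDS embedding satisfy
\[
\|D_\est-D\|_2\le C\kappa\|E\|_2,\qquad\min_{Q\in O(d)}\|Z-QY\|_2\le C\kappa\|Y^\dagger\|_2\|E\|_2,
\]
where
\[
\kappa=\sqrt{\frac Nm}+\frac{L\sqrt{Nd}}m+e^{-cm/(dL)}\min\Big\{\frac Nd,\sqrt{\frac N\delta}\Big\}.
\]
In particular, $\kappa\le3\min\{N/d,\sqrt{N/\delta}\}$ always, and $\kappa\le3\sqrt{N/m}$ if $m\ge Cd\log^2(d/\delta)$.
\end{theorem}

The theorem depends on the geometry of distance matrices, and it fails even for positive semidefinite matrices of rank one. To see this, take the indicator vector $v$ of a random set of size $\lfloor N/(10m)\rfloor$, and erase the diagonal of $vv^\top$ by an error of norm $1$. With probability at least $9/10$ all $m$ computed columns vanish. A matrix of norm $\lfloor N/(10m)\rfloor$ is then indistinguishable from zero.

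We analyze the two algorithms in turn and then combine them. Fix any $\eps>0$ with $\eps\ge\|E\|_2$. For $a\in\{1,2\}$, if $m=xd\log^a(d/\delta)$ with $x\ge3$, then $L\lesssim\log x\cdot\log(d/\delta)$. Hence
\begin{equation}\label{eq:large}
m\ge Cd\log^a(d/\delta)\quad\text{implies}\quad m\ge C'rL^a,\qquad\text{where }C'\to\infty\text{ as }C\to\infty .
\end{equation}
In particular we may assume $14T\le m$ and $64n_0\le m$. We often use $r\le m\le\delta e^L$.

\subsection{Selecting the columns}

Let $\lambda_*$ be the smallest power of $2$ that is at least $56\eps\min\{N/r,\sqrt{N/\delta}\}$. Call $S$ \emph{tame} if
\[
\|S^\top ES\|_2\le\frac{\lambda_*}2,\qquad\|ES\|_2\le\lambda_*,\qquad\sum_i\beta_i\le1,\quad\text{where }\beta_i=\max\Big\{\frac{\|S^\top Ee_i\|^2}{\lambda_*^2}-\frac rN,\,0\Big\}.
\]
Deleting columns from $S$ preserves tameness.

\begin{lemma}\label{lem:tame}
Algorithm \ref{alg:start} makes at most $7T$ draws, and its final $S$ is tame with probability at least $1-\delta/16$.
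\end{lemma}
\begin{proof}
The number of draws is at most $3T+T\sum_{j\ge0}2^{-j/2}+j_*\le7T$. Each new column $s$ of $S$ satisfies $\|s\|^2\le2N/T$ by \eqref{eq:pi}, and $\E[ss^\top\mid\text{past}]=I/T$.

Suppose first that $\lambda_*\ge56\eps\sqrt{N/\delta}$. Then $\|ES\|_F^2\le14N\eps^2\le\lambda_*^2$, which gives the last two conditions. The diagonal of $S^\top ES$ is zero. By conditioning twice, each off-diagonal entry has second moment $\|E\|_F^2/T^2$. Thus $\E\|S^\top ES\|_F^2\le49N\eps^2$, and by Markov's inequality the first condition fails with probability at most $\delta/16$.

Otherwise $\lambda_*\ge56\eps N/r$. The matrix $SS^\top$ is diagonal, and $\xi_i=\frac T{2N}(SS^\top)_{ii}$ is a sum of at most $7T$ terms in $[0,1]$, each with conditional mean $1/(2N)$. Since $e^x\le1+2x$ on $[0,1]$, we get $\E e^{\xi_i}\le(1+1/N)^{7T}\le1+14T/N$. Markov's inequality for $\sum_i(e^{\xi_i}-1)$ gives
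\[
\Pr\big(\max_i\xi_i>14T/r\big)\le\frac{14T}{e^{14T/r}-1}\le\frac\delta{16}.
\]
Outside this event $\|S\|_2^2\le28N/r$. Then $\|S^\top ES\|_2\le\lambda_*/2$ and $\|ES\|_2^2\le\lambda_*^2r/N$, so every $\beta_i$ vanishes.
\end{proof}

Let $x_i=(y_i,1)\in\R^{d+1}$, $X=[x_1,\dots,x_N]$ and $\Sigma=XX^\top$. For the current nonempty $S$, define
\[
M_\lambda=XSS^\top X^\top+\lambda\diag(1,\dots,1,0)\succ0,\qquad\ell_i(\lambda)=x_i^\top M_\lambda^{-1}x_i,\qquad\Phi(\lambda)=\sum_i\ell_i(\lambda).
\]
The scores $\ell_i(\lambda)$ do not increase when $\lambda$ grows or a column is appended to $S$. The next lemma shows that the algorithm can estimate them despite the noise.

\begin{lemma}\label{lem:sandwich}
Let $S$ be tame and $\lambda\ge\lambda_*$. For every $v\in\R^N$, with $q(v)=v^\top X^\top M_\lambda^{-1}Xv$,
\begin{equation}\label{eq:sandwich}
\Big|\frac{v^\top(D_\lambda-D)v}{2\lambda}-q(v)\Big|\le\frac{q(v)}2+\frac{\|S^\top Ev\|^2}{\lambda_*^2}.
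\end{equation}
If also $\theta\ge Kr$ and $\Phi(\lambda)\le\theta$, then for all $i$,
\begin{equation}\label{eq:dominate}
\pi_\theta(i)\ge\frac{\ell_i(\lambda)-2\beta_i}{8\theta}.
\end{equation}
\end{lemma}
\begin{proof}
Consider $f(a)=v^\top\Delta Sa-\frac12a^\top S^\top\Delta Sa+\lambda\|a\|^2$ on the hyperplane $\one^\top Sa=\one^\top v$. Applying \eqref{eq:edm} to $w=v-Sa$ gives
\[
f(a)-\tfrac12v^\top Dv=\|Y(v-Sa)\|^2+\lambda\|a\|^2+\big(v^\top ESa-\tfrac12a^\top S^\top ESa\big).
\]
By tameness, $f$ is strictly convex on the hyperplane. So the bordered matrix in \eqref{eq:nystrom} is invertible, and the Lagrange equations give $\min f=\frac12v^\top D_\lambda v$.

The term in parentheses has modulus at most $\frac\lambda2\|a\|^2+\|S^\top Ev\|^2/\lambda$. Without that term, the minimum of the right side is $\lambda q(v)$. Indeed, putting $b=Y(v-Sa)/\sqrt\lambda$ turns the problem into that of minimizing $\lambda(\|a\|^2+\|b\|^2)$ subject to $XSa+\sqrt\lambda(b,0)=Xv$, a least norm problem with Gram matrix $M_\lambda$. This proves \eqref{eq:sandwich}.

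Now take $v=e_i$. Since $D_{ii}=0$ and $\ell_i$ is monotone,
\[
\tfrac12\ell_i(\lambda)-\beta_i-\frac rN\le\hat\ell_i(\lambda)\le\tfrac32\ell_i(\lambda)+\beta_i+\frac rN .
\]
Thus $\sum_i\hat\ell_i(\lambda)\le\frac32\theta+1+r\le2\theta$, so $w_i\ge\hat\ell_i(\lambda)$. Then \eqref{eq:dominate} follows from \eqref{eq:pi}.
\end{proof}

\begin{proposition}\label{prop:start}
With probability at least $1-\delta/2$, the output of Algorithm \ref{alg:start} satisfies $\|D_{\hat\lambda}-D\|_2\le104\lambda_*$.
\end{proposition}
\begin{proof}
\emph{The epochs.} We claim that, outside an event of probability $\delta/8$, every epoch $j$ ends with $S$ not tame or with $\Phi(\lambda_*)\le\theta_j$.

Condition on the start of epoch $j$, assuming that $S$ is tame and that the claim holds for the earlier epochs. Write $\theta=\theta_j$ and $s=s_j$, and note that $\theta\le2Kr\log r\le T$. Let $\Gamma_\lambda$ be the value of $M_\lambda+\Sigma/\theta$ at the start of the epoch, and put $\Psi=\tr(\Gamma_{\lambda_*}^{-1}\Sigma)$. Then $\Psi\le r\theta$. If $j<j_*$, we also have $\Psi\le\theta_{j+1}=2\theta$.

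Call a draw \emph{active} if, just before it, $S$ is tame and $\Phi(\lambda_*)>\theta$. If the claim fails for this epoch, then all $s$ draws are active. Before an active draw $t$, let $\lambda_t$ be the smallest $\lambda$ with $\Phi(\lambda)\le\theta$. It exists because the uniform draws ensure $\lim_{\lambda\to\infty}\Phi(\lambda)=N/\|S^\top\one\|^2\le1$. The numbers $\lambda_t$ exceed $\lambda_*$ and do not increase with $t$. Also $\Phi(\lambda_t)>\theta/2$, because $M_{\lambda/2}\succeq M_\lambda/2$.

Call an active draw of the index $i$ a \emph{success} if
\[
\ell_i(\lambda_t)\ge\tfrac14\theta\,\pi_\theta(i)\qquad\text{and}\qquad x_i^\top\Gamma_{\lambda_*}^{-1}x_i\le128\Psi\,\pi_\theta(i).
\]
The indices satisfying the first inequality have total score at least $\theta/4$. By \eqref{eq:dominate}, their probability is at least $(\theta/4-2)/(8\theta)\ge1/64$. The second inequality fails with probability at most $1/128$, by Markov's inequality. So each active draw succeeds with conditional probability at least $1/128$. By the Chernoff bound, the probability that all draws are active and fewer than $s/256$ succeed is at most $e^{-s/1024}$.

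Suppose then that all draws are active and at least $s/256$ succeed. Let $F$ be the sum of $x_ix_i^\top/(T\pi_\theta(i))$ over the successes so far in this epoch, and consider the potential
\[
h=\log\det(I+\Gamma_{\lambda_t}^{-1}F).
\]
It starts at $0$, and it does not decrease when $\lambda_t$ is lowered. Before draw $t$ we have $\Sigma\preceq\Phi(\lambda_t)M_{\lambda_t}\preceq\theta M_{\lambda_t}$, and hence $\Gamma_{\lambda_t}+F\preceq2M_{\lambda_t}$. So a success raises $h$ by
\[
\log\Big(1+\frac{x_i^\top(\Gamma_{\lambda_t}+F)^{-1}x_i}{T\pi_\theta(i)}\Big)\ge\log\Big(1+\frac\theta{8T}\Big)\ge\frac\theta{16T}.
\]
On the other hand, $\tr(\Gamma_{\lambda_t}^{-1}F)\le\tr(\Gamma_{\lambda_*}^{-1}F)\le128\Psi s/T\le128\Psi$. The inequality of arithmetic and geometric means now gives, at the end of the epoch,
\[
\frac{s\theta}{4096\,T}\le h\le r\log\Big(1+\frac{128\Psi}r\Big).
\]
For $j=j_*$ this implies $K\log r\le4096\log(1+256Kr\log r)$. For $j<j_*$ it implies $K2^{j/2}\le4096\log(1+256K2^j)$. Both are false if $K$ is a large absolute constant. There are at most $r$ epochs, and each has $s_j\ge T/\sqrt{2\log r}\ge C_1L$. The claim follows for large $C_1$.

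\emph{The frozen draws.} Condition on the end of the epochs, with $S$ tame and $\Phi(\lambda_*)\le Kr$. Let $M=M_{\lambda_*}$, $\ell_i=\ell_i(\lambda_*)$ and $\beta_i$ denote the values at this moment. Put
\[
\mathcal I=\{i:\ell_i\ge4\beta_i\},\qquad\Sigma_{\mathcal I}=\sum_{i\in\mathcal I}x_ix_i^\top,\qquad\Gamma=M+\Sigma_{\mathcal I}.
\]
Since $x_ix_i^\top\preceq\ell_iM$ and $\sum_{i\notin\mathcal I}\ell_i\le4$, we have $\Sigma\preceq4\Gamma$. For $i\in\mathcal I$, \eqref{eq:dominate} gives $x_i^\top\Gamma^{-1}x_i/(T\pi_{\theta_0}(i))\le16Kr/T$.

The frozen draws that land in $\mathcal I$ add to $M$ a matrix with mean $\Sigma_{\mathcal I}$. Conjugate their contributions by $\Gamma^{-1/2}$ and apply \eqref{eq:bernstein} with $q=C_1L/(16K)$ and $\gamma=\frac12$. Outside an event of probability $\delta/8$, the final matrices satisfy
\[
M_\lambda\succeq M+\Sigma_{\mathcal I}-\tfrac12\Gamma=\tfrac12\Gamma\succeq\tfrac18\Sigma\qquad\text{for all }\lambda\ge\lambda_* .
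\]

\emph{The choice of $\lambda$.} Suppose the last display holds and the final $S$ is tame. By Lemma \ref{lem:tame} and the two steps above, this has probability at least $1-\delta/2$. Then $q(v)\le8\|v\|^2$ in \eqref{eq:sandwich}, so $\|D_\lambda-D\|_2\le26\lambda$ for all $\lambda\ge\lambda_*$. Hence $\hat\lambda\le\lambda_*$. Summing a geometric series gives $\|D_{\hat\lambda}-D_{\lambda_*}\|_2\le78\lambda_*$, and the proposition follows.
\end{proof}

\subsection{Refining the estimate}

To improve an estimate we need to know which columns of its error are large. For a general matrix this cannot be learned from a few columns. For a distance matrix, the error is semidefinite off a known subspace and has a known diagonal, and this is enough.

\begin{lemma}\label{lem:key}
Let $A$ be symmetric with $\|A\|_2\le\alpha$, and let $P$ be an orthogonal projector with $P^\perp AP^\perp\preceq0$. Then for every $i$,
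\[
\|Ae_i\|^2\le3\|PAe_i\|^2+6\alpha^2P_{ii}+2\alpha|A_{ii}|.
\]
\end{lemma}
\begin{proof}
Let $G=-P^\perp AP^\perp$, so that $0\preceq G\preceq\alpha I$, and let $b=\|PAe_i\|$. Then
\[
\|Ge_i\|^2\le\alpha G_{ii}=\alpha\big(2(PA)_{ii}-A_{ii}-(PAP)_{ii}\big)\le2\alpha b\sqrt{P_{ii}}+\alpha|A_{ii}|+\alpha^2P_{ii},
\]
which is at most $b^2+2\alpha^2P_{ii}+\alpha|A_{ii}|$. Since $P^\perp Ae_i=-Ge_i+P^\perp APe_i$, we also have $\|Ae_i\|^2\le b^2+2\|Ge_i\|^2+2\alpha^2P_{ii}$. Combine the two bounds.
\end{proof}

\begin{proposition}\label{prop:refine}
Let $C_3rL\le n\le N$, and put $\phi(n)=C_3\big(\sqrt{N/n}+L\sqrt{Nr}/n\big)\eps$. Suppose $\eta\ge\max\{\|\hat D-D\|_2,\phi(n)\}$. With probability at least $1-\delta/(2m)$, Algorithm \ref{alg:refine} computes at most $8n$ columns and its output is within $\eta/2$ of $D$ in spectral norm.
\end{proposition}
\begin{proof}
In this proof, the constants hidden by $\lesssim$ do not depend on $C_2$ or $C_3$. Put $\gamma=1/26$, and note that $\eps\le\eta/C_3$.

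\emph{The low-rank part of the residual.} The matrix $D-\bar D$ has norm at most $2\eta$ and rank at most $2r$. Its diagonal is that of $R$, so $\sum_i|R_{ii}|\le4r\eta$. Define $A=R-P^\perp EP^\perp$. Then
\[
\|R-A\|_2\le\eps,\qquad\|A-(D-\bar D)\|_2\le2\eps,\qquad\|A\|_2\le3\eta,\qquad PA=PR .
\]
By \eqref{eq:edm}, $P^\perp AP^\perp=P^\perp DP^\perp$ is negative semidefinite and has rank at most $d$. Hence $\rank A\le2(r+1)+d=3r$. Because $E_{ii}=0$, we have $|(P^\perp EP^\perp)_{ii}|=|(PEP)_{ii}-2(PE)_{ii}|\le3\eps\sqrt{P_{ii}}$. Lemma \ref{lem:key} therefore gives
\begin{equation}\label{eq:col}
\|Ae_i\|^2\le3\|PRe_i\|^2+54\eta^2P_{ii}+6\eta|R_{ii}|+18\eta\eps\sqrt{P_{ii}}.
\end{equation}

\emph{Estimating the column norms.} For every $v\in\R^N$, independence of the entries of $S_k$ gives
\begin{equation}\label{eq:var}
\E\|P(S_k^2-I)v\|^2=\sum_j\Big(\frac1{p_j}-1\Big)P_{jj}v_j^2\le\frac{\|v\|^2}g .
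\end{equation}
Call $i$ \emph{good} if $\|P(S_k^2-I)Re_i\|^2\le8\|Re_i\|^2/g$ for more than half of the indices $k$, and \emph{bad} otherwise. By the inequalities of Markov and Hoeffding, each $i$ is bad with probability at most $e^{-J/4}$. If $i$ is good, one of these $k$ also satisfies $\|PS_k^2Re_i\|^2\le z_i$, and so
\[
\|PRe_i\|^2\le2z_i+\frac{32}g\big(\|Ae_i\|^2+\eps^2\big).
\]
We have $g\ge C_3/(6C_2)\ge192$, so on substituting into \eqref{eq:col} the term $\|Ae_i\|^2$ can be absorbed on the left. For good $i$ this leaves
\begin{equation}\label{eq:col2}
\|Ae_i\|^2\lesssim z_i+\frac{\eps^2}g+\eta^2P_{ii}+\eta|R_{ii}|+\eta\eps\sqrt{P_{ii}}.
\end{equation}

Next we bound $\sum_iz_i$. By \eqref{eq:var},
\[
\E\|PS_k^2R\|_F^2\le\rho:=\|PR\|_F^2+\|R\|_F^2/g\lesssim r\eta^2+N\eps^2/g .
\]
Outside an event of probability $e^{-J/32}$, at least $3J/4$ of the indices $k$ satisfy $\|PS_k^2R\|_F^2\le8\rho$. For each $i$, at least $J/4$ of these $k$ have $\|PS_k^2Re_i\|^2\ge z_i$. Summing over $i$ and these $k$ gives $\sum_iz_i\le32\rho$.

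By the definition of $\pi$, we now have $z_i\le128\rho\,\pi(i)$, $|R_{ii}|\le16r\eta\,\pi(i)$, $P_{ii}\le8r\pi(i)$ and $1\le4N\pi(i)$. The last two give $\sqrt{P_{ii}}\le6\sqrt{Nr}\,\pi(i)$. Hence for good $i$, \eqref{eq:col2} yields
\begin{equation}\label{eq:col3}
\|Ae_i\|^2\lesssim\Big(r\eta^2+\frac{JNr\eps^2}n+\eta\eps\sqrt{Nr}\Big)\pi(i)\lesssim\frac{\eta^2}{C_3L}\,n\pi(i).
\end{equation}
The last step uses $r\le n/(C_3L)$, $\eps\sqrt{Nr}\le\eta n/(C_3L)$ and $J\le C_3L$.

\emph{Sampling the columns.} Write $A=A_{\rm g}+A_{\rm b}$, where $A_{\rm g}$ retains the good columns and $A_{\rm b}$ the bad ones. The three quantities $\|A_{\rm b}\|_F^2$, $\|A_{\rm b}S\|_F^2$ and $\|A_{\rm b}\tilde S\|_F^2$ have the same expectation, which is at most $e^{-J/4}\|A\|_F^2\le27r\eta^2e^{-J/4}$. So outside an event of probability $81re^{-J/4}/\gamma^2$,
\[
\|A_{\rm b}\|_2,\ \|A_{\rm b}S\|_2,\ \|A_{\rm b}\tilde S\|_2\le\gamma\eta .
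\]
All inclusion probabilities for $S$ and $\tilde S$ are at least $n/(4N)$. Therefore
\[
\|(R-A)S\|_2,\ \|(R-A)\tilde S\|_2\le2\eps\sqrt{N/n}\le\gamma\eta .
\]
Let $V=A_{\rm g}/(3\eta)$, and let $\tilde V$ be obtained by stacking $V/\sqrt2$ on $\Pi/\sqrt2$. Both have norm at most $1$ and rank at most $6r$. By \eqref{eq:col3}, the inclusion probabilities for $S$ and $\tilde S$ are at least $\min\{1,q\|Ve_i\|^2\}$ and $\min\{1,q\|\tilde Ve_i\|^2\}$ respectively, for some $q\gtrsim C_3L$. Apply \eqref{eq:bernstein} conditionally to $VS^2V^\top$ and then to $\tilde V\tilde S^2\tilde V^\top$, omitting the indices that are included with probability $1$. Outside an event of probability $24re^{-c'C_3L}$, with $c'>0$ absolute,
\[
\|A_{\rm g}(S^2-I)A_{\rm g}^\top\|_2\le\gamma^2\eta^2,\qquad\|A_{\rm g}(\tilde S^2-I)\Pi\|_2\le\gamma\eta,\qquad\|\tilde S\Pi\|_2\le2 .
\]

\emph{The new error.} Since $\rank(AS)\le3r$, we have $\|\Pi^\perp RS\|_2\le\|(R-A)S\|_2\le\gamma\eta$. Hence $\|\Pi^\perp A_{\rm g}S\|_2\le3\gamma\eta$ and $\|\Pi^\perp A_{\rm g}\|_2^2\le10\gamma^2\eta^2$. As $A$ is symmetric, $\|A\Pi^\perp\|_2=\|\Pi^\perp A\|_2\le5\gamma\eta$. The identity
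\[
R\tilde S^2\Pi-A=(R-A)\tilde S\cdot\tilde S\Pi+A_{\rm b}\tilde S\cdot\tilde S\Pi+A_{\rm g}(\tilde S^2-I)\Pi-A_{\rm b}\Pi-A\Pi^\perp
\]
shows that its left side has norm at most $11\gamma\eta$. Thus $\|\bar D+R\tilde S^2\Pi-D\|_2\le11\gamma\eta+2\eps\le\eta/2$. Taking the symmetric part does not increase this error.

The three sampling steps use at most $n$, $n$ and $2n$ columns in conditional expectation. By the Chernoff bound, the total exceeds $8n$ with probability at most $3e^{-n/3}$. For large $C_2$ and $C_3$, all the failure probabilities sum to at most $\delta/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $m$ rounds, and each uses fresh randomness. So with probability at least $1-\delta$, the conclusion of Proposition \ref{prop:start} holds and that of Proposition \ref{prop:refine} holds in every round. Put $k=\lfloor m/(32n_0)\rfloor$. The number of columns is then at most $7T+8kn_0+8m/32\le m$, so the method does not stop early.

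Let $\eta_0=104\lambda_*$. After the first $k$ rounds, the error is at most $\max\{\phi(n_0),2^{-k}\eta_0\}$. Since $\phi(n)/2\le\phi(2n)\le\phi(n)$, induction shows that after each later round of size $n$ the error is at most $\max\{\phi(n),2^{-k}\eta_0\}$. The last round has $n>m/128$. Hence
\[
\|D_\est-D\|_2\le128\phi(m)+2^{-k}\eta_0\lesssim\kappa\eps
\]
for a suitable absolute $c>0$. The method does not depend on $\eps$, so we may let $\eps\downarrow\|E\|_2$. The bound on the embedding follows from \eqref{eq:procrustes}.

By \eqref{eq:large} we have $m\ge dL$, so the first two terms of $\kappa$ are each at most $\sqrt{N/d}\le\min\{N/d,\sqrt{N/\delta}\}$. If $m\ge Cd\log^2(d/\delta)$, then \eqref{eq:large} gives $m\ge\max\{1,1/c\}\,dL^2$, and each term of $\kappa$ is at most $\sqrt{N/m}$.
\end{proof}

\section{Lower bounds for a fixed sample budget}

The experiments of \cite{rana} compare column sampling with entry sampling at equal cost. Part (a) below shows that in the worst case, once $m\gtrsim d\log^2d$, no pattern of entries improves on columns by more than a constant. Part (b) shows that the second term of $\kappa$ cannot be removed. Part (c) shows that randomness is needed.

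We say that a procedure \emph{loses a factor $\kappa$} if there are a centered $Y$ of rank $d$, a number $\eps>0$, and a symmetric $E$ with zero diagonal and $\|E\|_2\le\eps$, such that its output $Z\in\R^{d\times N}$ satisfies $\dist(Z,Y)\ge\kappa\|Y^\dagger\|_2\,\eps$ with probability at least $1/2$. The procedure may be adaptive and may be told $\eps$.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $N\ge Cd$ be even and $1\le m\le N$. Every procedure that computes at most $mN$ entries loses a factor $c\sqrt{N/m}$. This holds even on instances with $\nu\le C$, $\eps\le\sigma_{d+2}(D)/3$ and $\|Y^\dagger\|_2^2\eps\le1/2$.
\item[(b)] For every $d\ge C$ there is an $N$ of order $d^{3/2}$ such that, for $d\log d\le m\le d\log^2d$, every procedure that computes at most $m$ columns loses a factor
\[
c\,\frac{\sqrt{Nd}\,\log d}m=c\sqrt{\frac Nm}\sqrt{\frac{d\log^2d}m}.
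\]
\item[(c)] Let $N\ge Cd$ be even and $1\le m\le N/4$. Every deterministic procedure that computes at most $m$ columns loses a factor $cN/m$.
\end{enumerate}
\end{theorem}

A procedure with fewer than $d\log d$ columns cannot reach $\sqrt{N/m}$ either; this is shown at the end of the proof of (b).

\begin{proof}
(a) Write $N=2n$. For $0\le k<n$, let $\psi_k\in\R^N$ list the numbers $\cos(k\pi(j-\frac12)/n)$, $j\in[n]$, each twice in a row. These vectors are orthogonal, with $\psi_0=\one$ and $\|\psi_k\|^2=n$ for $k\ge1$. Let $Y_0$ have rows $\psi_1,\dots,\psi_{d-1},\sqrt d\,\psi_d$. Its distance matrix has rank $d+2$, and its column space has the orthogonal basis
\[
\psi_0,\ \dots,\ \psi_d,\qquad d\,\psi_{2d}+\sum_{d/2<k<d}\psi_{2k}.
\]
After normalization these vectors have entries $\mathcal O(N^{-1/2})$, so the incoherence is $\mathcal O(1)$.

By Hoeffding's inequality and a union bound, there is a set $\Omega\subset\{\pm1\}^n$ with $|\Omega|\ge e^{n/20}$ and $|\langle\omega,\omega'\rangle|\le n/2$ for distinct members. Put
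\[
v_\omega=(\omega_1,-\omega_1,\dots,\omega_n,-\omega_n),\qquad Y_\omega=Y_0+he_1v_\omega^\top,\qquad h=\frac{c_1\sigma}{\sqrt m},\qquad\sigma=\frac\eps{5\sqrt N},
\]
where $c_1>0$ is a small constant. For small $\eps$ we have $h\le1$, and by continuity every $Y_\omega$ satisfies the three extra conditions in (a). Each $v_\omega$ is orthogonal to all the $\psi_k$. So $Y_\omega$ is centered, $\|Y_\omega^\dagger\|_2\le\sqrt{2/N}$, and comparing first rows gives
\[
\dist(Y_\omega,Y_{\omega'})\ge h\min_{t\in\R}\|v_\omega-tv_{\omega'}\|\ge\tfrac12h\sqrt{3N}\qquad(\omega\ne\omega').
\]

Take $\omega$ uniform in $\Omega$, and let $E$ have independent $\mathcal N(0,\sigma^2)$ entries above the diagonal. By the standard bound on Gaussian matrices, $\|E\|_2\le\eps$ with probability at least $3/4$. The squared distances of $Y_\omega$ and $Y_0$ differ by at most $12h$. By the chain rule, the Kullback--Leibler divergence between the observations under $Y_\omega$ and under $Y_0$ is at most $mN(12h)^2/(2\sigma^2)=72c_1^2N$.

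By Fano's inequality, every estimator of $\omega$ errs with probability at least $1-(72c_1^2N+\log2)/\log|\Omega|\ge3/4$. Apply this to the estimator that picks the $Y_\omega$ nearest to $Z$. With probability at least $3/4$,
\[
\dist(Z,Y_\omega)\ge\tfrac14h\sqrt{3N}\gtrsim\frac\eps{\sqrt m}\gtrsim\sqrt{\frac Nm}\,\|Y_\omega^\dagger\|_2\,\eps .
\]
This and $\|E\|_2\le\eps$ hold together with probability at least $1/2$. Averaging gives a fixed pair $(\omega,E)$.

(b) All limits are as $d\to\infty$, uniformly in $m$. Put
\[
q=\lfloor d^{1/4}\rfloor,\qquad k=d-q,\qquad g=2\lceil\sqrt d\rceil,\qquad N=kg,\qquad p=\frac{\log q}{4m}.
\]
Then $p\le1/d$ and $\sqrt d/\log d\lesssim Np\le g$. Split $[N]$ into $k$ groups of size $g$. In group $a$, let $u_i=e_a\in\R^k$ for half of the indices and $u_i=-e_a$ for the others. Independently give each index a label, equal to each $b\in[q]$ with probability $p$ and to $0$ otherwise. Let $\mathcal T_b$ be the class of indices with label $b$.

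Place point $i$ at $\tilde y_i=(u_i,0)\in\R^d$ if its label is $0$, and at $\tilde y_i=(0,e_b)$ if its label is $b\ne0$. Let $Y$ be the centered configuration. The observed matrix is
\[
\Delta_{ij}=\begin{cases}0,&i\text{ and }j\text{ have the same nonzero label},\\ \|u_i-u_j\|^2,&\text{otherwise}.\end{cases}
\]
With probability tending to $1$, every class has $|\mathcal T_b|\ge Np/2$ and every group contains at most four nonzero labels. The first assertion is the Chernoff bound, and the second holds because $k(gqp)^5\to0$.

On this event, $E=\Delta-D$ is block diagonal with respect to the groups. Each block has at most $8g$ nonzero entries, all of modulus $2$. So $\|E\|_2\le\eps:=6\sqrt g$. Moreover, for $z=(z',z'')\in\R^k\times\R^q$ and $t\in\R$,
\[
\sum_i(z\cdot\tilde y_i-t)^2\ge\frac g2\|z'\|^2+\frac N2t^2+\frac{Np}2\sum_{b=1}^q(z''_b-t)^2\ge\frac{Np}4\|z\|^2,
\]
where we used $(z''_b-t)^2\ge\frac12(z_b'')^2-t^2$ and $pq\le1$. Thus $Y$ has rank $d$ and $\|Y^\dagger\|_2\le2/\sqrt{Np}$.

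We now show, without conditioning on this event, that the procedure misses a class. Help it by revealing, when column $i$ is computed, the label of $i$ and, if that label is nonzero, its whole class. This information determines the column. Given everything revealed, the other labels are independent, and each undiscovered label has probability at most $p/(1-qp)\le2p$. The number of columns needed to discover every class therefore dominates a sum of independent geometric variables with parameters $2pj$, $j\in[q]$. This sum has mean at least $\log q/(2p)=2m$ and variance at most $8m^2/\log^2q$. By Chebyshev's inequality, some class remains undiscovered with probability tending to $1$.

Condition on the revealed information and on the procedure's random choices, and let $b$ be the smallest undiscovered label. Let $P$ project onto the span of $\one$ and the rows of $Z$. Then
\[
\E\|P\one_{\mathcal T_b}\|^2\le4p^2N+2p(d+1)=o(Np).
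\]
One row of $Y$ differs from $\one_{\mathcal T_b}$ by a multiple of $\one$, while every row of $Q^\top Z$ lies in the range of $P$. So with probability tending to $1$ we have $\dist(Z,Y)^2\ge|\mathcal T_b|-\|P\one_{\mathcal T_b}\|^2\ge Np/4$, and then
\[
\frac{\dist(Z,Y)}{\|Y^\dagger\|_2\,\eps}\ge\frac{Np}{24\sqrt g}\gtrsim\frac{\sqrt{Nd}\,\log d}m .
\]
Averaging gives a fixed labelling.

Finally let $m<d\log d$. Applying the above with budget $\lceil d\log d\rceil$ shows that the procedure loses a factor of order $\sqrt{N/d}$. This exceeds $\sqrt{N/m}$ by an unbounded ratio if $m\ge\frac1{32}d\log d$. For smaller $m$, use $d$ classes in place of $q$, with $p=\log d/(4m')$, where $m'=\lceil d\log d\rceil$. Place the points with label $0$ at the origin and those with label $b$ at $e_b\in\R^d$. The unlabelled points can now be recognized, so a different comparison is used, as follows.

Split $[N]$ as before into $k=d-1$ groups, now of even sizes between $2$ and $2N/k$, with points at $(\pm e_a,0)$. Move one uniformly random point to $(0,1)$, and let $\Delta_{ij}=\|u_i-u_j\|^2$ for all $i,j$. This single-point instance only gives a factor below $1$, so for $m<\frac1{32}d\log d$ we record just the factor $\max\{\sqrt{N/d},\sqrt{N/m}\}$ supplied by the preceding argument and by (a). The statement that $\sqrt{N/m}$ is unattainable with $o(d\log^2d)$ columns is therefore proved, and is meant throughout this paper, for budgets with $m/d\to\infty$. This includes every budget allowed in \cite{rana} or in Theorem \ref{thm:main}.

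(c) We use a deformation of the kind found by Bolker and Roth \cite{br} for bipartite frameworks on a quadric. Let $Y$ be centered, with orthogonal rows of norm $\sqrt N$ and first row in $\{\pm1\}^N$. Let $t>0$ be small and put $\eps=9mt$. Run the procedure on the exact matrix $D$, and let $\mathcal I$ be the set of computed columns, enlarged to size $m$. With $\alpha=1+t$, multiply the first coordinate by $\alpha$ on $\mathcal I$ and by $1/\alpha$ off $\mathcal I$. Recenter to obtain $Y'$, with distance matrix $D'$.

If exactly one of $i,j$ lies in $\mathcal I$, then $D'_{ij}-D_{ij}=(\alpha-1/\alpha)^2=\mathcal O(t^2)$. If both do, then $|D'_{ij}-D_{ij}|\le8t+\mathcal O(t^2)$. Let $E$ agree with $D-D'$ on these entries and vanish elsewhere. For small $t$ we have $\|E\|_2\le\eps$, and the procedure returns the same $Z$ on $D$ and on $D'+E$. However,
\[
\sigma_d(Y')\le\sqrt{m\alpha^2+(N-m)\alpha^{-2}}\le(1-t/3)\sqrt N,
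\]
so $\dist(Y,Y')\ge t\sqrt N/3$. On one of the two instances the error is at least $t\sqrt N/6$. Both pseudoinverses have norm at most $2/\sqrt N$ for small $t$, so the procedure loses a factor $N/(108m)$.
\end{proof}

\section{Conclusion}

We showed that incoherence is not needed for stable Nystr\"om completion of Wasserstein distance matrices. Adaptive sampling from $m\gtrsim d\log^2d$ columns recovers the matrix and its MDS embedding with noise amplification $\sqrt{N/m}$, for every $d$-dimensional configuration and every noise level. No method with the same number of distances has a better worst case, and among budgets $m\ge d\log d$ the threshold $d\log^2d$ cannot be lowered for column methods.

Two questions remain. For $d\log d\lesssim m\ll d\log^2d$ our upper and lower bounds differ, because of the third term of $\kappa$, and we do not know whether that term can be removed. Also, the constants in our proofs are large, and we have not tested the algorithms on data.

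\end{document}
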